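# Beyond the completion time linear program: semidefinite rounding for the concurrent open shop

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the total weighted completion time objective in a concurrent open shop. Suppose every job needs at most $\Delta$ machines, where $\Delta$ exceeds an absolute constant. We give a randomized polynomial-time algorithm with expected performance guarantee $2-1.62/\ln\Delta$. On $m$ machines, the standard linear program in completion time variables has integrality gap at least $2-(\pi/2+o(1))/\ln m$. Since $\pi/2<1.58$, no analysis against that linear program can match our guarantee for large $m$. Our algorithm rounds a new semidefinite relaxation. We also obtain the known combinatorial guarantee $2-2/(n+1)$ for $n$ jobs in time nearly linear in the number of nonzero processing times.

## 1 Introduction

An instance of the concurrent open shop problem $PD\,||\sum w_jC_j$ has machines $M=\{1,\dots,m\}$ and jobs $N=\{1,\dots,n\}$. Job $j$ has weight $w_j\ge0$ and needs $p_{ij}\ge 0$ time units on machine $i$. A machine works on one job at a time, but several machines may work on the same job at once. The completion time of a job is the moment when all of its work is done, and the goal is to minimize the weighted sum of completion times.

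Components of length zero are done at time zero, and we assume that every job has a component of positive length. We let $\Delta\le m$ be an upper bound on the number of machines on which any one job has positive processing time.

Chen and Hall [4], Garg et al. [7] and Leung et al. [11] obtained 2-approximation algorithms from a linear program in completion time variables, using a technique of Schulz [15]. Mastrolilli, Queyranne, Schulz, Svensson and Uhan [12] gave a primal-dual algorithm for the same linear program. It has guarantee $2-2/(n+1)$ and uses $O(n(m+n))$ operations. This is the best published guarantee that we know of when $m$ is part of the input. For fixed $m$, Cheng et al. [5] gave a polynomial-time approximation scheme.

Bansal and Khot [1] ruled out every constant factor below 2 under the Unique Games Conjecture, and Sachdeva and Saket [14] did so assuming only $\mathrm P\ne\mathrm{NP}$. A general improvement must therefore lie in the lower-order term. We show that, in this term, polynomial-time algorithms can do strictly better than the completion time linear program allows.

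In Section 2 we establish the benchmark: that linear program has integrality gap at least $2-(\pi/2+o(1))/\ln m$. We then strengthen it with vectors that record when each job finishes. Section 3 contains our main result, a randomized rounding of the stronger relaxation with expected guarantee
$$2-\frac{1.62}{\ln\Delta}$$
for all sufficiently large $\Delta$. Together with [5], it gives the expected guarantee $2-1.62/\ln m$ for every $m\ge6$. In Section 4 we turn to the running time in [12]. We obtain the guarantee $2-2/(n+1)$ with $O(Z(\log^2n+\log m))$ operations, where $Z$ is the number of positive processing times.

Skutella [16] and Bansal et al. [2] used semidefinite relaxations for weighted completion time on unrelated machines. Halperin [9], building on Karger et al. [10], used Gaussian thresholds to improve the lower-order term for bounded-degree vertex cover. Our main analytic tool is the Gaussian Brascamp–Lieb inequality, in the form given by Chen, Dafnis and Paouris [3].

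## 2 Linear and semidefinite relaxations

### 2.1 Completion time variables

Write $p_i(S)=\sum_{j\in S}p_{ij}$. The relaxation called CT2 in [12] minimizes $\sum_jw_jC_j$ subject to the parallel inequalities of Wolsey and Queyranne (see [13]):
$$2\sum_{j\in S}p_{ij}C_j\ \ge\ p_i(S)^2+\sum_{j\in S}p_{ij}^2\qquad\text{for all } i\in M,\ S\subseteq N.\tag{1}$$
By [12, Lemma 2.2], the relaxations CT1 and LO1 of that paper have the same optimal value, so the next theorem applies to them too.

### 2.2 Integrality gap

The following theorem serves only as a benchmark. The algorithm does not use it.

**Theorem 2.1.** *On instances with $m$ machines, the integrality gap of CT2 is at least $2-(\pi/2+o(1))/\ln m$.*

*Proof.* Let $G$ be a large integer. Put $y_0=G^{-4}$ and $y_r=r/G$ for $1\le r<G$. For $0\le r<G$, define
$$\ell_r=\sqrt{\ln(1/y_r)},\qquad k_r=\lceil G/\ell_r\rceil,\qquad \rho_r=\frac1{Gk_r}.$$
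Define $\gamma$ by $1+\gamma=\sum_rk_r\rho_r/(1-\rho_r)$. We have $\sum_rk_r\rho_r=1$, $\sum_rk_r\le G^3$, and $\frac1G\sum_r\ell_r\to\int_0^1\sqrt{\ln(1/y)}\,dy=\sqrt\pi/2$. Hence
$$\gamma=\sum_r\frac{k_r\rho_r^2}{1-\rho_r}\le\frac{\sqrt\pi/2+o(1)}{G^2},\qquad \sum_rk_r\ln\frac1{y_r}\le\Big(\frac{\sqrt\pi}2+o(1)\Big)G^2.\tag{2}$$

For each *level* $\lambda\in\{G^{-4},2G^{-4},\dots,1\}$, create $G^{11}$ jobs of unit weight, so that $n=G^{15}$. Generate each machine independently as follows. For each $r$, choose $\lambda_r$ uniformly from the levels and $0$. If $\lambda_r>0$, draw $k_r$ random jobs of that level that are not yet on this machine, and give each the processing time $\rho_r\lambda_r/(1+\gamma)$.

Let $C_j$ be half the level of job $j$. To check (1), fix a machine and omit its index. A job $j$ drawn in round $r$ has
$$s_j:=\frac{p_j}{2C_j-p_j}=\frac{\rho_r}{1+\gamma-\rho_r}\le\frac{\rho_r}{(1+\gamma)(1-\rho_r)},$$
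so $\sum_js_j\le1$. For any set $S$ of jobs on this machine, the Cauchy–Schwarz inequality gives $p(S)^2\le\sum_Sp_j^2/s_j=\sum_Sp_j(2C_j-p_j)$, which is (1). The value of CT2 is thus at most $n(1+G^{-4})/4$.

Next, fix $I\subseteq N$. Let $z(y)$ be the largest level at which $I$ contains at least a fraction $y$ of the jobs, or $0$ if there is none. At most $G^4z(y)$ levels have this property, and $z$ is nonincreasing. Therefore
$$\frac{|I|}n\le\int_0^1z(y)\,dy\le G^{-4}+\frac1G\sum_rz(y_r).$$
Say that a machine *blocks* $I$ if it chooses $\lambda_r=z(y_r)$ for all $r$ and draws only jobs of $I$. Such a machine has load at least $(|I|/n-G^{-4})/(1+\gamma)$.

Given these levels and any earlier draws, a draw in round $r$ lies in $I$ with probability at least $y_r-G^{-8}\ge y_r(1-G^{-4})$. So a machine blocks $I$ with probability at least
$$\beta=\tfrac12(G^4+1)^{-G}\prod_ry_r^{k_r}.$$
Let $G$ be the largest integer with $n/\beta\le m$. The probability that some set is unblocked is at most $2^ne^{-n}<1$, so we may fix an instance in which every set is blocked. By (2) and the maximality of $G$, we have $\ln m\le(\sqrt\pi/2+o(1))G^2$, and hence $\gamma\le(\pi/4+o(1))/\ln m$.

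In any schedule, the $k$th job to finish does so no earlier than $(k/n-G^{-4})/(1+\gamma)$. The optimum is therefore at least $n(1/2-G^{-4})/(1+\gamma)$, and the gap is at least $2-2\gamma-O(G^{-4})$. Deleting jobs that lie on no machine does not decrease the gap. ∎

### 2.3 A semidefinite relaxation

Let $\Lambda$ be the smallest perfect square that is at least $(\ln\Delta)/0.9$, and put $q=1+\Lambda^{-2}$. We call the integer powers of $q$ *grid points*. Scale time so that the smallest positive processing time is 1, and let $T=\sum_{i,j}p_{ij}$.

The relaxation SDP has variables $C_j\in[1,T]$. For each grid point $\tau\in[1,4T]$, it also has unit vectors $v_0^\tau,v_1^\tau,\dots,v_n^\tau$ with nonnegative inner products. Write
$$x_j^\tau=2\sqrt\Lambda\,\langle v_0^\tau,v_j^\tau\rangle,\qquad u_{ij}^\tau=\Big(p_{ij}-\frac{\tau}{4\Lambda}\Big)_+,$$
where $a_+=\max\{a,0\}$. We minimize $\sum_jw_jC_j$ subject to $x_j^\tau\le1$ and, for all $i$, $S$ and $\tau$,
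$$2\sum_{j\in S}p_{ij}C_j\ \ge\ p_i(S)^2+\sum_{j\in S}p_{ij}^2+\sum_{j,k\in S:\,j\ne k}u_{ij}^\tau u_{ik}^\tau\langle v_j^\tau,v_k^\tau\rangle,\tag{3a}$$
$$2\sum_{j\in S}p_{ij}C_j\ \ge\ \Big(\sum_{j\in S}p_{ij}x_j^\tau\Big)^2+2\tau\sum_{j\in S}p_{ij}(1-x_j^\tau).\tag{3b}$$
The last sum in (3a) is over ordered pairs. It expresses that when two long jobs on one machine finish almost simultaneously, one of them must have waited.

**Lemma 2.2.** *SDP is a relaxation of $PD\,||\sum w_jC_j$.*

*Proof.* Take an optimal schedule without idle time, so that its completion times $C_j$ lie in $[1,T]$. Fix $\tau$ and put $\delta=\tau/(4\Lambda)$. We work in $L^2(\mathbb R)$.

Let $v_0$ be the normalized indicator function of $(0,\tau]$. Let $v_j$ be the normalized indicator function of an interval of length $\delta$. This interval ends at $\max\{C_j,\delta\}$ if $C_j\le\tau$, and at $\tau+j\delta$ otherwise. Then $x_j=1$ in the first case and $x_j=0$ in the second. Applying (1) to the jobs of $S$ with $x_j=1$, and $C_j>\tau$ to the others, gives (3b).

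For (3a), fix a machine and omit its index. We may assume that $p_j>0$ on $S$. Renumber $S$ in order of nondecreasing $C_j$, and let $P_j=p_1+\dots+p_j$, so that $P_j\le C_j$. We claim that if $u_j>0$, then
$$\sum_{k>j}u_k\langle v_j,v_k\rangle\le C_j-P_j.\tag{4}$$
This is clear if every term vanishes. Otherwise, let $l$ index the last positive term. Then $p_j,p_l>\delta$ and the two intervals overlap. So they end at $C_j$ and $C_l$, and $C_l<C_j+\delta$. As $u_l=p_l-\delta$, the left side of (4) is at most
$$P_l-P_j-\delta\le C_l-\delta-P_j<C_j-P_j.$$
This proves the claim.

By (4) and $u_j\le p_j$, the last sum in (3a) is at most $2\sum_jp_j(C_j-P_j)$. Since $2\sum_jp_jP_j=p(S)^2+\sum_jp_j^2$, constraint (3a) follows. ∎

SDP is a convex program in the $C_j$ and $O(\Lambda^2\log (4T))$ Gram matrices. Fix values of the variables with nonnegative inner products. The violation of (3a) or (3b) is then a quadratic function of the indicator vector of $S$, with nonnegative off-diagonal coefficients. It is therefore supermodular and can be maximized in polynomial time. So the ellipsoid method solves SDP in polynomial time, up to exponentially small error [8]. As is customary, we ignore such errors here and in sampling. The strict inequalities at the end of our analysis leave room for them.

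## 3 A $(2-1.62/\ln\Delta)$-approximation algorithm

Throughout this section $\Delta$ is sufficiently large. Asymptotic notation refers to $\Lambda\to\infty$ and is uniform over instances.

By (1), every job can meet the due date $2C_j$. We move this due date forward by a random amount, governed by a variable $X_j$, and show that each machine is very unlikely to become overloaded.

Independent variables with $\Pr(X_j\ge b)=e^{-b^2}$ fit the parallel inequalities, because $e^{-b^2}\le e^{-2pb+p^2}$. They have mean $\sqrt\pi/2$. To do better, we draw part of $X_j$ from a Gaussian projection of $v_j$. The vectors of the jobs that matter share a component along $v_0$. A large projection onto $v_0$ is a single event, which we can exclude for all machines at once. This lets us shift the projections upward, with a gain that is linear in the shift and a cost that is only quadratic.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
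$$\psi(z)=\sqrt{-\ln(1-\Phi(z))}.$$
The function $\psi$ is increasing, and a standard normal variable $y$ satisfies $\Pr(\psi(y)\ge a)=e^{-a^2}$ for $a\ge0$. We also fix
$$B=\ln\Lambda,\qquad D=\Lambda^{3/2},\qquad \eta=3B/\Lambda,\qquad \nu=0.9315.$$

**Algorithm 3.1.** Semidefinite rounding for $PD\,||\sum w_jC_j$.

*Input:* an instance in which every job needs at most $\Delta$ machines.
*Output:* a schedule.

1. Solve SDP.
2. Choose $s\in\{0,\dots,D-1\}$ uniformly. Split $(0,\infty)$ into *blocks* $[q^{s+rD},q^{s+(r+1)D})$, $r\in\mathbb Z$. Block $r$ has *horizon* $q^{s+(r+2)D}$. Assign job $j$ to the block containing $2C_j$.
3. For each block that has a job, draw an independent standard Gaussian vector.
4. For each job $j$, draw an independent variable $R_j\ge0$ with
$$\Pr(R_j\ge b)=\exp\big(-b^2+(b-\tfrac14)_+^2\big)\qquad\text{for } b\ge0.$$
5. For each job $j$, let $\tau$ and $g$ be the horizon and Gaussian vector of its block, and set
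$$X_j=\min\Big\{R_j,\ \tfrac14+\psi\big(\langle g,v_j^\tau\rangle+\tfrac18\big),\ B\Big\},\qquad d_j=2C_j-(2X_j-\nu)\frac\tau\Lambda.$$
6. On each machine, process the components of positive length in order of nondecreasing $d_j$, without idle time.

We have $q^D=1+(1+o(1))\Lambda^{-1/2}$. So the horizon of job $j$ lies in $[2C_j,3C_j]\subseteq[1,4T]$, and
$$(1-\eta)\,2C_j\le d_j\le(1+\eta)\,2C_j.\tag{5}$$

To analyze the algorithm, we need the following inequality.

**Theorem 3.2** (Chen, Dafnis and Paouris [3, Theorem 1(i)]). *Let $(y_1,\dots,y_k)$ be a centered Gaussian vector with unit variances and covariance matrix $\Gamma\preceq\operatorname{diag}(r_1,\dots,r_k)$. For all nonnegative measurable functions $f_j$,*
$$\mathbb E\prod_jf_j(y_j)\le\prod_j\big(\mathbb E f_j(y_j)^{r_j}\big)^{1/r_j}.$$

**Lemma 3.3.** *Let $v_1,\dots,v_k$ be unit vectors with nonnegative inner products, let $g$ be a standard Gaussian vector, and let $a_j,u_j\ge0$. Then*
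$$\Pr\big(\psi(\langle g,v_j\rangle)\ge a_j\text{ for all }j\big)\le\exp\Big(-2\sum_ju_ja_j+\Big\|\sum_ju_jv_j\Big\|^2\Big).$$

*Proof.* Discard the indices with $u_j=0$. Let $\Gamma_{jl}=\langle v_j,v_l\rangle$ and $r_j=\sum_l\Gamma_{jl}u_l/u_j$. For every real vector $c$,
$$c^{\mathsf T}(\operatorname{diag}(r)-\Gamma)c=\frac12\sum_{j,l}\Gamma_{jl}u_ju_l\Big(\frac{c_j}{u_j}-\frac{c_l}{u_l}\Big)^2\ge0.$$
Theorem 3.2, applied to indicator functions, bounds the probability by $\exp(-\sum_ja_j^2/r_j)$. Finally, $a_j^2/r_j\ge2u_ja_j-r_ju_j^2$ and $\sum_jr_ju_j^2=\|\sum_ju_jv_j\|^2$. ∎

The next lemma measures the gain from the shift by $1/8$.

**Lemma 3.4.** *Conditionally on any value of $s$, we have $\mathbb EX_j>0.916$.*

*Proof.* We first recall the classical bound $\varphi\ge c\,\Phi(1-\Phi)$, where $c=\sqrt{8/\pi}$. The difference of the two sides is even and vanishes at $0$ and at $\infty$. Its derivative is $\varphi(z)\,[c(2\Phi(z)-1)-z]$. On $[0,\infty)$ the bracket is concave, starts at $0$ with slope $4/\pi-1>0$, and tends to $-\infty$. So the difference first rises and then falls, and it is nonnegative.

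It follows that $\ln(\Phi/(1-\Phi))$ has derivative at least $c$. Since $e^{c/8}>1.22$, writing $\alpha=\Phi(z)$ gives
$$\Phi(z+\tfrac18)\ge\frac{1.22\,\alpha}{1+0.22\,\alpha}=\alpha+\frac{0.22\,\alpha(1-\alpha)}{1+0.22\,\alpha}.\tag{6}$$

Let $X$ be the variable $X_j$ without the truncation at $B$. For $0\le b\le1/4$, we have $\Pr(X\ge b)=e^{-b^2}$. For $b=1/4+a$ with $a>0$, we have
$$\Pr(X\ge b)=e^{-1/16-a/2}\,\Phi\big(\Phi^{-1}(e^{-a^2})+\tfrac18\big).$$
Integrating over $b$ and using (6), we obtain
$$\mathbb EX\ge\frac{\sqrt\pi}2+0.22\,e^{-1/16}\int_0^\infty\frac{e^{-a/2}(e^{-a^2}-e^{-2a^2})}{1+0.22\,e^{-a^2}}\,da.$$
Define
$$J_r=\int_0^\infty e^{-a/2-ra^2}da=\frac12\sqrt{\frac\pi r}\;e^{1/(16r)}\operatorname{erfc}\Big(\frac1{4\sqrt r}\Big).$$
To within $10^{-5}$, we have $J_1=0.68270$, $J_2=0.51891$ and $J_3=0.43793$.

Regard the numerator of the integrand as a weight. Its total mass is $J_1-J_2>0.1637$, and the weighted mean of $e^{-a^2}$ is $(J_2-J_3)/(J_1-J_2)<1/2$. By Jensen's inequality, the integral is at least $0.1637/1.11$. Hence
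$$\mathbb EX\ge0.8862+\frac{0.22\cdot0.9394\cdot0.1637}{1.11}>0.9166.$$
The law of $X$ does not depend on the instance or on $\Lambda$. Truncation at $B$ therefore changes the mean by $o(1)$. ∎

Call a time $t$ *interior* to a block if that block contains $[(1-2\eta)t,(1+2\eta)t]$. Call machine $i$ *overloaded at $t$* if $p_i(\{j:d_j\le t\})>t$.

**Lemma 3.5.** *Fix $s$, a machine $i$, and a time $t$ interior to a block that has a job. Let $\tau$ and $g$ be the horizon and Gaussian vector of this block. Then*
$$\Pr\big(i\text{ is overloaded at }t\ \text{ and }\ \langle g,v_0^\tau\rangle\le B\big)\le e^{-0.9001\Lambda}.$$

*Proof.* Omit the indices $i$ and $\tau$, and rescale time so that $\tau=\Lambda$. Then $u_j=(p_j-\frac14)_+$, $\Lambda-t=\Theta(\sqrt\Lambda)$, and $1\le2\eta t\le6B$. Define
$$S=\{j:p_j>0,\ 2C_j\le(1+2\eta)t\},\qquad P=p(S),\qquad b_j=C_j-\frac{t-\nu}2.$$
By (5), $S$ contains every job on this machine with $d_j\le t$. We may thus assume $P>t$. Constraint (3a) gives
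$$P^2\le2\sum_{j\in S}p_jC_j\le P(t+6B).\tag{7}$$
Call $j\in S$ *late* if $d_j>t$. Since $P\le t+6B$, an overload forces the late jobs to have total processing time less than $6B$.

Every $j\in S$ has $b_j\le4B$. If also $b_j>0$, then $2C_j>t-\nu\ge(1-2\eta)t$, so $j$ belongs to the block of $t$. Such a job is late exactly when $X_j<b_j$.

For $F\subseteq S$, let
$$\Psi(F)=\sum_{j\in F}(2p_jb_j-p_j^2)-\sum_{j,k\in F:\,j\ne k}u_ju_k\langle v_j,v_k\rangle.$$
Constraint (3a) gives $\Psi(S)\ge P^2-(t-\nu)P\ge\nu t$. Since the inner products are nonnegative,
$$\Psi(F)\ge\nu t-2\sum_{j\in S\setminus F}p_jb_j.\tag{8}$$

*Step 1: three negligible classes of jobs.* Let
$$S_1=\{j\in S:b_j\le1/B\},\qquad S_2=\{j\in S:x_j<1-\Lambda^{-1/4}\},$$
$$S_3=\{j\in S\setminus S_1:p_j\le B^{-6}\}.$$

Put $Q=\sum_{j\in S}p_j(1-x_j)$. By (3b) and (7), $(P-Q)^2+2\Lambda Q\le P(t+6B)$. As $P>t$, this implies $2Q(\Lambda-P)\le6BP$. Since $\Lambda-P=\Omega(\sqrt\Lambda)$, we get $Q=O(B\sqrt\Lambda)$, and therefore $p(S_2)=O(B\Lambda^{3/4})$.

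A job of $S_3$ is late whenever $R_j<1/B$. These events are independent, and each has probability $1-e^{-1/B^2}\ge1/(2B^2)$. Suppose $p(S_3)\ge\Lambda/B^2$. Then the total processing time of the jobs of $S_3$ with $R_j<1/B$ has mean $\mu\ge\Lambda/(2B^4)\ge12B$. By the Chernoff bound, this total is below $6B$ with probability at most $\exp(-\mu B^6/8)\le e^{-\Lambda}$, and the lemma follows. So we may assume $p(S_3)<\Lambda/B^2$.

*Step 2: few choices for the remaining late jobs.* Let $S'=S\setminus(S_1\cup S_2\cup S_3)$. This set has at most $\Lambda B^6$ jobs, each longer than $B^{-6}$. Let $\mathcal F$ be the family of sets $F\subseteq S'$ with $p(S'\setminus F)<6B$. Each such set omits at most $6B^7$ jobs, so
$$|\mathcal F|\le e^{O(B^8)}=e^{o(\Lambda)}.$$
If the machine is overloaded, then some $F\in\mathcal F$ has $X_j\ge b_j$ for all $j\in F$. By (8), every $F\in\mathcal F$ satisfies
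$$\Psi(F)\ge\nu t-\frac{2P}B-8B\big(p(S_2)+p(S_3)+6B\big)\ge\nu\Lambda-o(\Lambda).\tag{9}$$

*Step 3: the probability for one set.* Fix $F\in\mathcal F$ and put $a_j=(b_j-\frac14)_+$. If $X_j\ge b_j$ for all $j\in F$, then two events occur. The first is that $R_j\ge b_j$ for all $j\in F$. It is independent of $g$ and has probability $\exp(-\sum_F(b_j^2-a_j^2))$. The second is that $g$ lies in
$$A=\{z:\psi(\langle z,v_j\rangle+\tfrac18)\ge a_j\text{ for all }j\in F\}.$$

Let $\lambda=\sqrt\Lambda/(4(1-\Lambda^{-1/4}))$. Since $F$ avoids $S_2$, every $j\in F$ satisfies
$$\lambda\langle v_0,v_j\rangle=\frac{\lambda x_j}{2\sqrt\Lambda}\ge\frac18.$$
At a point $z$, the density of $g$ is $\exp(\lambda\langle z,v_0\rangle+\lambda^2/2)$ times the density of $g-\lambda v_0$. Together with Lemma 3.3, this gives
$$\begin{aligned}\Pr(g\in A,\ \langle g,v_0\rangle\le B)&\le e^{\lambda B+\lambda^2/2}\Pr(g-\lambda v_0\in A)\\&\le e^{\lambda B+\lambda^2/2}\Pr\big(\psi(\langle g,v_j\rangle)\ge a_j\text{ for all }j\in F\big)\\&\le\exp\Big(\lambda B+\frac{\lambda^2}2-2\sum_{j\in F}u_ja_j+\Big\|\sum_{j\in F}u_jv_j\Big\|^2\Big).\end{aligned}$$

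The map $z\mapsto(z-\frac14)_+$ is 1-Lipschitz, so $(a_j-u_j)^2\le(b_j-p_j)^2$. Equivalently,
$$-(b_j^2-a_j^2)-2u_ja_j+u_j^2\le-2p_jb_j+p_j^2.$$
Multiplying the two probabilities, we conclude that
$$\Pr\big(X_j\ge b_j\text{ for all }j\in F,\ \langle g,v_0\rangle\le B\big)\le\exp\big(\lambda B+\lambda^2/2-\Psi(F)\big).$$

Here $\lambda B+\lambda^2/2=\Lambda/32+o(\Lambda)$, and $\nu-1/32=0.90025$. The lemma follows from (9) and a union bound over $\mathcal F$. ∎

We can now prove the main theorem.

**Theorem 3.6.** *There is an absolute constant $\Delta_0$ with the following property. Suppose $\Delta\ge\Delta_0$ and every job needs at most $\Delta$ machines. Then Algorithm 3.1 runs in polynomial time, and its completion times $\widehat C_j$ satisfy*
$$\mathbb E\,\widehat C_j\le\Big(2-\frac{1.62}{\ln\Delta}\Big)C_j\qquad\text{for all }j\in N,$$
*where $(C_j)$ is the solution of SDP. In particular, its expected performance guarantee is $2-1.62/\ln\Delta$.*

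*Proof.* The running time was discussed in Section 2.3. Fix a job $j$. Step 6 ensures that
$$\widehat C_j\le\max_{i:\,p_{ij}>0}p_i(\{k:d_k\le d_j\}).\tag{10}$$
Constraint (3a) implies $p_i(S)\le\max_{k\in S}2C_k$ for every nonempty $S$. With (5), this shows that in every outcome
$$\widehat C_j\le\frac{d_j}{1-\eta}\le d_j+O(\eta)\,C_j.\tag{11}$$

Let $K$ be the set of grid points in $[(1-\eta)2C_j,(1+2\eta)2C_j]$. It has $O(B\Lambda)$ elements and contains the smallest grid point that is at least $d_j$. Let $\tau$ and $g$ belong to the block of $j$. Call an outcome *bad* in each of the following cases.

1. An endpoint of a block lies in $[(1-5\eta)2C_j,(1+5\eta)2C_j]$. Each grid point is an endpoint with probability $1/D$, so this has probability $O(B/\sqrt\Lambda)$. Outside this case, every $t\in K$ is interior to the block of $j$.
2. We have $\langle g,v_0^\tau\rangle>B$. This has probability at most $e^{-B^2/2}$.
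3. Neither of the above holds, but a machine of $j$ is overloaded at some $t\in K$. By Lemma 3.5 and $\Delta\le e^{0.9\Lambda}$, this has probability at most $|K|\,e^{-0.0001\Lambda}$.

Bad outcomes thus have probability $O(B/\sqrt\Lambda)$. In any other outcome, (10) gives $\widehat C_j\le qd_j$. Using (11) for the bad outcomes, we find
$$\mathbb E\,\widehat C_j\le q\,\mathbb Ed_j+O(B^2\Lambda^{-3/2})\,C_j.$$

By Lemma 3.4, $2\,\mathbb E[X_j\mid s]-\nu>0.9005$. Since $\tau\ge2C_j$, we have $\mathbb Ed_j\le2C_j(1-0.9005/\Lambda)$. Finally, $\Lambda=(1+o(1))(\ln\Delta)/0.9$, so
$$\mathbb E\,\widehat C_j\le\Big(2-\frac{1.6209-o(1)}{\ln\Delta}\Big)C_j.$$
This proves the first claim. The second follows from Lemma 2.2. ∎

**Corollary 3.7.** *There is a randomized polynomial-time algorithm with expected performance guarantee $2-1.62/\ln m$ on all instances with $m\ge6$ machines. For sufficiently large $m$, this guarantee is strictly smaller than the integrality gap of CT1, CT2 and LO1.*

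*Proof.* If $m\ge\Delta_0$, apply Theorem 3.6 with $\Delta=m$. Otherwise $m$ is bounded by a constant, and the scheme of [5] gives the factor $1.09<2-1.62/\ln6$ in polynomial time. The second statement follows from Theorem 2.1. ∎

## 4 A nearly linear-time combinatorial algorithm

The algorithm of [12] builds a permutation $\sigma$ from the end. At position $k$, it takes a machine $\mu(k)$ with maximum load $L(k)$ on the set $J(k)$ of unscheduled jobs. It lowers the weight of each $j\in J(k)$ by $\theta(k)p_{\mu(k),j}$, choosing $\theta(k)$ as large as possible while keeping the weights nonnegative. It then puts a job of weight zero in position $k$.

We avoid these repeated weight updates with the threshold-splitting idea from distributed counting (see Cormode et al. [6]). Let job $j$ need $\Delta_j$ machines, and let $Z=\sum_j\Delta_j$. We assume that $n\ge2$ and that the input lists only the positive processing times.

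**Algorithm 4.1.** Primal-dual algorithm with delayed updates.

1. Carry out iteration $k=n$ exactly as above, and call the resulting weights $\bar w_j$. Give each machine a clock $y_i=0$. The *residual* of an unscheduled job $j$ is $\bar w_j-\sum_ip_{ij}y_i$.
2. Each job with $\bar w_j>0$ passes through $\lceil2\log_2n\rceil$ phases. When it starts a phase with residual $r$, it replaces its alarms by a new one on each of its machines. The alarm on machine $i$ rings whenever $p_{ij}y_i$ has grown by a further $r/(2\Delta_j)$. The phase ends after $\Delta_j$ rings in total. A job is *ready* if $\bar w_j=0$ or its last phase has ended.
3. For $k=n-1,\dots,1$, choose a machine $\mu(k)$ of maximum load on $J(k)$. Advance its clock from alarm to alarm until some unscheduled job is ready, and let $\theta(k)\ge0$ be the total advance. Let $\sigma(k)$ be a ready job, delete its alarms, and update the loads.

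**Theorem 4.2.** *Algorithm 4.1 is a deterministic $(2-\frac2{n+1})$-approximation algorithm that uses $O(Z(\log^2n+\log m))$ arithmetic operations and comparisons.*

*Proof.* Consider a phase of job $j$ that starts with residual $r$. Until it ends, at most $\Delta_j-1$ rings have been counted, and each of the $\Delta_j$ machines has at most one uncounted step of size $r/(2\Delta_j)$. So the residual stays positive. At the end of the phase it is at most $r/2$. No clock moves while an unscheduled job is ready. Hence every job satisfies
$$(1-n^{-2})\,\bar w_j\le\sum_{k<n:\,j\in J(k)}\theta(k)\,p_{\mu(k),j}\le\bar w_j.\tag{12}$$

All jobs of $J(k)$ finish by time $L(k)$. By the first inequality in (12), the schedule costs at most
$$\theta(n)L(n)^2+\frac{n^2}{n^2-1}\sum_{k<n}\theta(k)L(k)^2.$$
Let $C^*$ be an optimal completion time vector. By (1) and the Cauchy–Schwarz inequality,
$$L(k)^2\le\frac{2k}{k+1}\sum_{j\in J(k)}p_{\mu(k),j}C_j^*.$$
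For $k<n$, we have $\frac{n^2}{n^2-1}\cdot\frac{2k}{k+1}\le\frac{2n}{n+1}$. Using the second inequality in (12), the cost is therefore at most
$$\frac{2n}{n+1}\sum_{k=1}^n\theta(k)\sum_{j\in J(k)}p_{\mu(k),j}C_j^*\le\frac{2n}{n+1}\sum_jw_jC_j^*.$$

For the running time, keep the alarms of each machine in a heap, and compute a residual only when a phase starts. A phase of job $j$ then costs $O(\Delta_j\log n)$ operations, so all phases together cost $O(Z\log^2n)$. Keeping the machine loads in another heap costs $O(Z(1+\log m))$ operations. ∎

## 5 Conclusion

For sufficiently large $\Delta$, semidefinite rounding achieves the expected guarantee $2-1.62/\ln\Delta$ when every job needs at most $\Delta$ machines. The integrality gap of the completion time linear program therefore does not determine the best achievable lower-order term. Separately, the guarantee of [12] can be obtained in nearly linear time.

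The gain over the linear programming bound lies in the coefficient of $1/\ln\Delta$, and our proof requires a very large $\Delta_0$. We have optimized neither constant. Theorem 2.1 does not cover the stronger relaxation LO2 of [12]. It remains open to determine the best coefficient attainable in polynomial time, and whether a combinatorial algorithm can exceed $\pi/2$.
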